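# Which Step Sizes Make Hybrid Proximal Decomposition Converge in Norm? A Classification for Every Coupling Operator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Chen–Teboulle decomposition method, with hybrid extragradient solution of its sub-problems, for minimizing $f(x)+g(z)$ subject to $Ax=z$ in Hilbert spaces. We assume that a saddle point exists and that the parameters satisfy the standard hybrid convergence condition. We prove that norm convergence from every starting point depends on the step sizes and the error tolerance only through the ratio of the two primal step sizes.

For separable spaces, with $x$ in an infinite dimensional space, we determine for each operator $A$ all possible sets of norm convergent ratios. If $A^*A$ is a multiple of the identity, the set is empty or contains every ratio. For any other $A$, even one of rank one, the possible sets are exactly the $G_\delta$ subsets of $(0,\infty)$. We also show that Lipschitz continuity of $(\partial f)^{-1}$ and $(\partial g)^{-1}$ does not imply norm convergence.

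## 1. INTRODUCTION

Let $X,Z$ be real Hilbert spaces, let $f,g$ be closed proper convex functions on them, and let $A:X\to Z$ be bounded and linear. Consider
$$\min\{f(x)+g(z):Ax=z\}.\tag{P}$$
The saddle points $w=(x,z,y)$ of its Lagrangian are the zeros of the maximal monotone operator
$$M(x,z,y)=(\partial f(x)+A^*y)\times(\partial g(z)-y)\times\{z-Ax\}.$$
Throughout, we assume that $S=M^{-1}(0)$ is nonempty.

Rockafellar's proximal method of multipliers [15] iterates the resolvent of $M$. Chen and Teboulle [8] separated its $x$ and $z$ sub-problems by predicting the multiplier. Solodov [16] and the paper [1] allow relative errors in these sub-problems by means of the hybrid extragradient method of [17]. Separate step sizes for $x$, $z$ and $y$ are considered in [3, 12].

The paper [1] works in infinite dimensional spaces. There the general convergence theorem gives only weak convergence, and [1] seeks a stronger conclusion from separate hypotheses on $f$ and $g$. This suggests a question about the separation itself:

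*For a given problem, which parameters decide whether the decomposition converges in norm, and how does the answer depend on the coupling operator $A$?*

Failure of norm convergence is known for convex gradient flows [2], the proximal point algorithm [10], alternating projections [11] and the Douglas–Rachford algorithm [5, 6]. The comparison theory of Passty and of Miyadera and Kobayasi, surveyed in [14, Section 8], transfers norm convergence between a flow and its discretizations; see also [9, 10]. It treats one operator in one inner product and, for general monotone operators, uses square summable steps. Here the steps stay away from zero, and changing one of the three steps changes the inner product.

Theorem 1 shows that, under the standard condition (2.1), only the ratio of the $x$-step to the $z$-step matters. Theorems 2 and 3 describe all possible dependences on this ratio, for each $A$, when the spaces are separable and $X$ is infinite dimensional. For example, there is a smooth problem with a single scalar constraint for which the method converges in norm from every starting point exactly when the ratio is irrational. A final corollary shows that the separate Lipschitz hypotheses of [1, Theorem 3] cannot give the linear rate asserted there.

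## 2. The Main Results

The enlargement [7] of a maximal monotone operator $T$ is
$$T^\varepsilon(w)=\{v:\langle v-v',w-w'\rangle\ge-\varepsilon\ \text{ whenever }v'\in T(w')\}.$$
For $T=\partial f$ it contains the $\varepsilon$-subdifferential $\partial_\varepsilon f(w)$.

Choose weights $\alpha,\beta,\gamma>0$, steps $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$ and a tolerance $\sigma\ge0$. We call them *admissible* if
$$\rho^2:=\sigma^2+\gamma\lambda_{\max}^2(\alpha\|A\|^2+\beta)<1.\tag{2.1}$$

**Algorithm 1.** Given $w^k=(x^k,z^k,y^k)$:

1. Set $p^k=y^k+\gamma\lambda_k(Ax^k-z^k)$.
2. Find $\xi^k\in(\partial f)^{\varepsilon_k'}(\tilde x^k)$ and $\zeta^k\in(\partial g)^{\varepsilon_k''}(\tilde z^k)$, with $\varepsilon_k',\varepsilon_k''\ge0$, such that
$$x^{k+1}=x^k-\alpha\lambda_k(\xi^k+A^*p^k),\qquad z^{k+1}=z^k-\beta\lambda_k(\zeta^k-p^k)$$
satisfy
$$\|\tilde x^k-x^{k+1}\|^2+2\alpha\lambda_k\varepsilon_k'\le\sigma^2\|\tilde x^k-x^k\|^2,$$
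$$\|\tilde z^k-z^{k+1}\|^2+2\beta\lambda_k\varepsilon_k''\le\sigma^2\|\tilde z^k-z^k\|^2.$$
3. Set $y^{k+1}=y^k+\gamma\lambda_k(A\tilde x^k-\tilde z^k)$.

We follow the convention of [16] and correct the multiplier at the approximate solutions. The convention is immaterial when $\sigma=0$, and unit weights then give the method of [8].

Weights arise even if only one step size is used. Applying the unit-weight method to the equivalent data $(f,g(\cdot/c),cA)$ amounts to using the weights $(1,c^{-2},c^2)$.

Write $u=(x,z)$, $F(u)=f(x)+g(z)$ and $Bu=Ax-z$. Since the linear part of $M$ is skew,
$$\xi\in(\partial F)^\varepsilon(u)\quad\Longrightarrow\quad(\xi+B^*y,-Bu)\in M^\varepsilon(u,y).\tag{2.2}$$
Let $D=\operatorname{diag}(\alpha,\beta,\gamma)$ and $\|w\|_D^2=\langle D^{-1}w,w\rangle$. In this norm $T=DM$ is maximal monotone, and $T^\varepsilon=DM^\varepsilon$.

Put $\tilde w^k=(\tilde x^k,\tilde z^k,p^k)$ and $\varepsilon_k=\varepsilon_k'+\varepsilon_k''$. Since $p^k-y^{k+1}=\gamma\lambda_kB(u^k-\tilde u^k)$, the Cauchy–Schwarz inequality gives, in the $D$-norm,
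$$\frac{w^k-w^{k+1}}{\lambda_k}\in T^{\varepsilon_k}(\tilde w^k),\qquad \|\tilde w^k-w^{k+1}\|^2+2\lambda_k\varepsilon_k\le\rho^2\|\tilde w^k-w^k\|^2.\tag{2.3}$$
This is the embedding used in [16].

For the next three properties, $T$ is any maximal monotone operator that has a zero. A *hybrid sequence* satisfies (2.3) with $\rho<1$ and with steps in a compact subinterval of $(0,\infty)$. It is a *proximal sequence* if $\rho=0$. By [17], a hybrid sequence is Fejér monotone with respect to $T^{-1}(0)$, converges weakly to a zero, and satisfies $\sum\|\tilde w^k-w^k\|^2<\infty$.

A *path* for $T$ is a continuous piecewise affine curve $w(t)$, $t\ge0$, with measurable functions $\tilde w$ and $\varepsilon\ge0$ such that
$$-w'\in T^{\varepsilon}(\tilde w)\ \text{ a.e.},\qquad E:=\|w'\|^2+\|\tilde w-w\|^2+\varepsilon\in L^1(0,\infty).$$
Linear interpolation of a hybrid sequence, over intervals of lengths $\lambda_k$, gives a path. A linear change of time turns a path for $T$ into a path for $cT$, for any $c>0$. Paths play the role of the almost-orbits in [14], and Property 2 is an a posteriori estimate in the spirit of [13].

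**Property 1.** *If $(w^k)$ is a hybrid sequence and $(\bar w^k)$ is a proximal sequence with the same steps, then*
$$\|w^k-\bar w^k\|^2\le\|w^0-\bar w^0\|^2+\frac{\rho^2}{1-\rho^2}\sum_{i<k}\|\bar w^{i+1}-\bar w^i\|^2.$$

**Proof.** Put $\delta_k=w^k-\bar w^k$, $e=\tilde w^k-w^{k+1}$, $d=\tilde w^k-w^k$ and $\bar d=\bar w^{k+1}-\bar w^k$. The definition of the enlargement gives $\langle\delta_k-\delta_{k+1},\delta_{k+1}+e\rangle\ge-\lambda_k\varepsilon_k$. Since $\delta_k-\delta_{k+1}-e=\bar d-d$, we obtain
$$\|\delta_{k+1}\|^2-\|\delta_k\|^2\le\rho^2\|d\|^2-\|d-\bar d\|^2\le\frac{\rho^2}{1-\rho^2}\|\bar d\|^2.\qquad\blacksquare$$

**Property 2.** *Let $w$ be a path, $t_0\ge0$ and $t_{k+1}=t_k+\lambda_k$. The proximal sequence starting at $w(t_0)$ satisfies*
$$\sup_k\|\bar w^k-w(t_k)\|^2+\sum_k\|\bar w^{k+1}-\bar w^k\|^2\le C\int_{t_0}^\infty E,$$
*where $C$ depends only on $\lambda_{\min}$ and $\lambda_{\max}$.*

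**Proof.** Put $\delta_k=w(t_k)-\bar w^k$ and $\Delta=\delta_k-\delta_{k+1}$. On $[t_k,t_{k+1}]$ let $e=\tilde w-w(t_{k+1})$, and let $m$ and $\bar e$ be the means of $w'$ and $e$. The enlargement inequality reads
$$\langle m-w'+\Delta/\lambda_k,\ \delta_{k+1}+e\rangle\ge-\varepsilon.$$
Integrating over this interval gives
$$\|\delta_{k+1}\|^2\le\|\delta_k\|^2-\|\Delta\|^2+2\langle\Delta,\bar e\rangle+\int(\|w'\|^2+\|e\|^2+2\varepsilon).$$
We have $\|\bar e\|^2\le\lambda_k^{-1}\int\|e\|^2$ and $\int\|e\|^2\le2\int\|\tilde w-w\|^2+2\lambda_k^2\int\|w'\|^2$. Hence
$$\|\delta_{k+1}\|^2+\tfrac12\|\Delta\|^2\le\|\delta_k\|^2+C\int_{t_k}^{t_{k+1}}E.$$
Sum over $k$ and use $\bar w^{k+1}-\bar w^k=w(t_{k+1})-w(t_k)+\Delta$. ∎

**Property 3.** *If all paths for $T$ are Cauchy as $t\to\infty$, then all hybrid sequences converge in norm. If $w$ is a non-Cauchy path, then for any steps and any $\rho<1$ there is a ball, centred at a point of $w$, from which no hybrid sequence converges in norm.*

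**Proof.** The first assertion follows by interpolation. For the second, let $o=\limsup_{s,t\to\infty}\|w(s)-w(t)\|>0$. Since $w'\in L^2$, the samples $w(t_k)$ have the same oscillation $o$. By Properties 1 and 2, every hybrid sequence satisfies
$$\sup_k\|w^k-w(t_k)\|\le\|w^0-w(t_0)\|+C'\Big(\int_{t_0}^\infty E\Big)^{1/2}.$$
The right side is less than $o/3$ when $t_0$ is large and $w^0$ is near $w(t_0)$. ∎

We can now remove all parameters but one.

### Theorem 1

*For each $r>0$, exactly one of the following holds.*

*(a) For all admissible parameters with $\alpha/\beta=r$, every sequence generated by Algorithm 1 converges in norm to a saddle point.*

*(b) For all admissible parameters with $\alpha/\beta=r$, every neighbourhood of every saddle point contains a ball of starting points from which no sequence generated by Algorithm 1 converges in norm.*

**Proof.** Suppose that (a) fails for the weights $D$. By Property 3, $DM$ has a non-Cauchy proximal sequence $w^k=(u^k,y^k)$ with unit steps.

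Fix any saddle point $(u^*,y^*)$ and translate it to zero. This replaces $F$ by $F(u^*+\cdot)-F(u^*)+\langle B^*y^*,\cdot\rangle$. Now $F$ and $F^*$ are nonnegative and vanish at zero. There are $\xi^k\in\partial F(u^{k+1})$ with
$$w^k-w^{k+1}=D(\xi^k+B^*y^{k+1},-Bu^{k+1}).$$
The nonnegative numbers
$$\varepsilon_k=\langle\xi^k,u^{k+1}\rangle=\langle w^k-w^{k+1},w^{k+1}\rangle_D$$
have sum at most $\frac12\|w^0\|_D^2$. For $c_1,c_2\in(0,1]$, convexity gives
$$F(c_1u^{k+1})+F^*(c_2\xi^k)\le F(u^{k+1})+F^*(\xi^k)=\varepsilon_k.$$
Thus $c_2\xi^k\in\partial_{\varepsilon_k}F(c_1u^{k+1})$. By (2.2), interpolation of $(c_1u^k,c_2y^k)$, followed by a change of time, gives a non-Cauchy path for the weights
$$c\left(\frac{c_1}{c_2}\alpha,\ \frac{c_1}{c_2}\beta,\ \frac{c_2}{c_1}\gamma\right),\qquad c>0.$$
Every triple of weights with ratio $r$ has this form. Decreasing $c_1$ and $c_2$ in proportion places the path in any prescribed neighbourhood of the saddle point. Property 3 gives (b). ∎

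Let $\Gamma(f,g,A)$ be the set of ratios for which (a) holds. The proof shows that $\alpha/\beta\in\Gamma(f,g,A)$ exactly when every path for $DM$ is Cauchy.

The ratio acts through the inner product induced on the graph of $A$. For a bounded, strongly positive, self-adjoint operator $Q$, let $X_Q$ be $X$ with the inner product $\langle Q\cdot,\cdot\rangle$.

**Lemma 1.** *Let $Q=\alpha^{-1}I+\beta^{-1}A^*A$.*

*(i) If $(\alpha',\beta')$ gives the same $Q$, then $\alpha/\beta\in\Gamma(f,g,A)$ if and only if $\alpha'/\beta'\in\Gamma(f,g,A)$.*

*(ii) If $g=0$, then $\alpha/\beta\in\Gamma(f,0,A)$ if and only if every path for $Q^{-1}\partial f$ in $X_Q$ is Cauchy.*

**Proof.** Suppose that $\alpha/\beta\notin\Gamma$, and interpolate a non-Cauchy proximal sequence for $DM$. We obtain
$$-x'=\alpha(\xi+A^*\tilde y),\qquad-z'=\beta(\zeta-\tilde y),\qquad y'=\gamma(A\tilde x-\tilde z),$$
with $\xi\in\partial f(\tilde x)$ and $\zeta\in\partial g(\tilde z)$.

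Call a function *negligible* if it is square integrable and tends to zero. The functions $w'$ and $\tilde w-w$ are negligible. Hence so are $Ax-z$ and $\zeta-\tilde y$. Put
$$\hat x=Q^{-1}(x/\alpha+A^*z/\beta)=x+Q^{-1}A^*(z-Ax)/\beta.$$
Then $\hat x-x$ and $\hat x'$ are negligible, and $-Q\hat x'=\xi+A^*\zeta$.

(i) With $\hat y=\zeta+A\hat x'/\beta'$, we have
$$-\hat x'=\alpha'(\xi+A^*\hat y),\qquad-(A\hat x)'=\beta'(\zeta-\hat y),\tag{2.4}$$
and $\hat y-y$ is negligible. So $(\hat x,A\hat x,y)$, with auxiliary point $(\tilde x,\tilde z,\hat y)$, is a non-Cauchy path for the weights $(\alpha',\beta',\gamma)$. The converse follows by symmetry.

(ii) If $g=0$, then $\zeta=0$, so $y\to0$. Since $Ax-z\to0$, the curve $\hat x$ is a non-Cauchy path for $Q^{-1}\partial f$.

Conversely, let $\hat x$ be such a path, with auxiliary point $\tilde x$. By the computation (2.4), $(\hat x,A\hat x,0)$ is a non-Cauchy path for $DM$, with auxiliary point $(\tilde x,A\tilde x,A\hat x'/\beta)$. ∎

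### Theorem 2

*(i) If $A^*A$ is a multiple of the identity, then $\Gamma(f,g,A)$ is empty or equals $(0,\infty)$.*

*(ii) If $X$ and $Z$ are separable, then $\Gamma(f,g,A)$ is a $G_\delta$ set.*

**Proof.** (i) Here $Q$ is scalar, and any positive value of it can be obtained with any ratio. Apply Lemma 1(i).

(ii) Let $D_r=\operatorname{diag}(r,1,1)$ and $R_r=(I+D_rM)^{-1}$. The map $(r,w)\mapsto R_rw$ is continuous. Indeed,
$$R_rw=R_{r'}\big(R_rw+D_{r'}D_r^{-1}(w-R_rw)\big),$$
and $R_{r'}$ is nonexpansive in the $D_{r'}$-norm.

By Fejér monotonicity, $(R_r^kw)$ converges in norm exactly when $\inf_k\operatorname{dist}(R_r^kw,S)=0$. By Property 3, it suffices to test starting points in a countable dense set $W$. Therefore
$$\Gamma(f,g,A)=\bigcap_{w\in W}\ \bigcap_{n\ge1}\ \bigcup_k\{r:\operatorname{dist}(R_r^kw,S)<1/n\}.\qquad\blacksquare$$

We next show that there are no other restrictions. Two familiar devices enter the construction: building a convex function from nested convex sets (see [4]), and turning slowly through successive coordinate planes, as in [2, 11]. The new difficulty is that the ratio may change the weight of only one coordinate, and that coordinate tends to zero.

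**Lemma 2.** *Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $X$ containing zero. Put*
$$f=\tfrac12\sum_{j\ge1}b_jd_j^2,\qquad b_j=4^{-j^2},\qquad d_j=\operatorname{dist}(\cdot,C_j).$$
*Then $f$ is convex and has a $1$-Lipschitz gradient. Let $Q\ge I$ be bounded and self-adjoint. Call $(x_j)_{j\ge j_0}$ a* chain *if, for $j>j_0$, $x_j$ is the projection of $x_{j-1}$ onto $C_j$ in $X_Q$. Then all paths for $Q^{-1}\nabla f$ in $X_Q$ are Cauchy if and only if all chains are Cauchy.*

**Proof.** The first assertion follows from $\sum b_j<1$. In this proof, $|\cdot|$ is the original norm, $\|\cdot\|$ is the norm of $X_Q$, and $\pi_j=b_{j+1}/b_j$. Note that $\sum\pi_j<\infty$. Constants $C$ depend only on $Q$ and on a bound for the sequences.

*From a chain to a path.* Let $(x_j)$ be a non-Cauchy chain and put $\Delta_j=x_{j-1}-x_j$. Since $0\in C_j$, the chain is bounded and $\sum\|\Delta_j\|^2<\infty$. After discarding its first term, let $x(t)$ move linearly from $x_{j-1}$ to $x_j$ in time $1/b_j$.

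The vector $v=b_jQ\Delta_j=-Qx'$ is normal to $C_j$ at $x_j$ in the original inner product. Hence, for every $z\in X$,
$$\langle v,z-x(t)\rangle\le\langle v,z-x_j\rangle\le|v|d_j(z)\le f(z)+\frac{|v|^2}{2b_j}.$$
So $v\in\partial_\varepsilon f(x(t))$ with $\varepsilon=f(x(t))+|v|^2/(2b_j)$. Since $x(t)\in C_{j-1}$, we have $f(x(t))\le\frac12b_j|\Delta_j|^2+Cb_{j+1}$. The integral of $\|x'\|^2+\varepsilon$ over this piece is thus at most $C(\|\Delta_j\|^2+\pi_j)$. We have obtained a non-Cauchy path.

*From a path to a chain.* Given a non-Cauchy path, Property 3 provides a non-Cauchy proximal sequence $(u^k)$ in $X_Q$ with unit steps. For all $z$,
$$\|u^k-z\|^2\le\|u^{k-1}-z\|^2+2\big(f(z)-f(u^k)\big).\tag{2.5}$$
In particular, $f(u^k)$ is nonincreasing and summable.

Put $k_j=1/(4b_j)$, $u_j=u^{k_j}$ and $\tau_j=d_j(u_j)$. By Fejér monotonicity, $(u_j)$ is not Cauchy. Since $k_j\ge2k_{j-1}$,
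$$\sum\tau_j^2\le8\sum k_jf(u^{k_j})<\infty.$$

Let $z$ be the point of $C_{j-1}$ nearest to $u_{j-1}$ in the original norm. Summing (2.5) gives
$$\|u_j-z\|^2\le C\tau_{j-1}^2+\tfrac14d_j(z)^2+C\pi_j.$$
Also $d_j(z)^2\le2\|u_j-z\|^2+2\tau_j^2$. Consequently $U_j=u_{j-1}-u_j$ satisfies
$$\|U_j\|^2\le C(\tau_{j-1}^2+\tau_j^2+\pi_j),$$
which is summable.

Start a chain at $x_{j_0}=u_{j_0}$, and again put $\Delta_j=x_{j-1}-x_j$. Summing (2.5) with $z=x_j$, and using the characterization of the projection, we get
$$2\langle U_j,u_j-x_j\rangle_Q\ge-\|U_j\|^2-C\pi_j,\qquad\langle\Delta_j,x_j-u_j\rangle_Q\ge-C\tau_j\|\Delta_j\|.$$
Therefore
$$\begin{aligned}\|u_j-x_j\|^2-\|u_{j-1}-x_{j-1}\|^2&\le-\|U_j-\Delta_j\|^2+\|U_j\|^2+C\pi_j+C\tau_j\|\Delta_j\|\\&\le C(\|U_j\|^2+\tau_j^2+\pi_j).\end{aligned}$$
Thus $\sup_j\|u_j-x_j\|\to0$ as $j_0\to\infty$. For large $j_0$ the chain is not Cauchy. ∎

The central construction is finite dimensional. Consider a coordinate space with three distinguished coordinates $s,a,a'$. In the norm $|\cdot|_\omega$, the term $s^2$ has weight $\omega>0$, and the squares of all other coordinates have weight $1$.

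A *cascade* is a finite decreasing family of closed convex cones whose last member is the ray $\mathbb R_+e_{a'}$. Projecting $e_a$ successively onto these cones, in the norm $|\cdot|_\omega$, gives $\kappa(\omega)e_{a'}$ with $0\le\kappa(\omega)\le1$. Each projection decreases the squared norm by exactly the squared length of its step.

**Lemma 3.** *Let $J$ be a compact interval contained in an open interval $U\subset(0,\infty)$. There is $c>0$ such that, for every compact interval $I\subset(0,\infty)$ and every $\delta>0$, there is a cascade with $|s|\le\delta a$ on all its cones and*
$$\kappa\le1-c\ \text{ on }J,\qquad\kappa\ge1-\delta\ \text{ on }I\setminus U.$$

It is essential that $c$ does not depend on $\delta$.

**Proof.** Enlarge $I$ so that it contains $J$. Let $\omega\in I$, let $N$ be a large integer, and put $\eta=N^{-1/2}$. The first cone is $\{0\le s\le2\eta a\}$. Each later cone adds constraints to its predecessor.

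*Step 1: recording the weight.* A *sweep* $(\ell,\nu)$ adds, one at a time, the constraints
$$\ell(x)\ge\frac iN\,\nu\eta a,\qquad i=1,\dots,N.$$
We perform $N$ *cycles*. Each cycle uses four new coordinates $p,q_1,q_2,q_3$, initially zero, and consists of six sweeps:
$$(s+p+q_1,1),\quad(s+p+q_2,1),\quad(s+p+q_3,1),\quad(p,2),\quad(p-s,2),\quad(p,4).$$
We first follow the point obtained by projecting only onto the newest half-space. We then check that it satisfies all earlier constraints.

Suppose that a sweep starts with $\ell\ge0$ and $a>0$. Each new constraint is violated by at most $4\eta a/N$, and its normal has dual norm at least $1$. So the step length and the multiplier of each projection are at most $4\eta a/N$.

The coordinates $p,q_i$ never decrease. The coordinate $a$ never increases, and each step multiplies it by at least $1-16/N^2$. Thus $a$ changes by a factor $1+O(1/N)$ during a cycle, and $e^{-100}\le a\le1$ throughout, for large $N$. Once a sweep moves the point, it moves it at every remaining step. Hence a sweep starting with $0\le\ell<\nu\eta a$ has positive total multiplier and ends with $\ell=\nu\eta a$.

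Let $s_0$ and $h$ be the values of $s$ and $\eta a$ at the start of a cycle. We prove by induction that
$$0\le s_0\le\Big(1-\frac1{2+2\omega}\Big)h,\tag{2.6}$$
and that each sweep starts with $\ell\ge0$. For the first cycle, $s_0=0$.

Put $\varphi=\omega/(1+2\omega)$. In sweep $i\le3$, the total multiplier is the final value of $q_i$. The coordinates $p$ and $s$ increase by $q_i$ and $q_i/\omega$, so $\ell$ increases by $q_i/\varphi$. The initial deficit $\eta a-\ell$ is $h-s_0>0$ for $i=1$, and $q_{i-1}>0$ for $i=2,3$. Hence
$$q_i=\varphi^i(h-s_0)+O(h/N),\qquad i=1,2,3.\tag{2.7}$$
After these sweeps, $s,p>0$ and $s+p<\eta a\le h$.

The fourth sweep ends with $p=2\eta a$, so the fifth starts with $0\le p-s<2\eta a$. If its total multiplier is $\mu$, it increases $p$ by $\mu$ and decreases $s$ by $\mu/\omega$. Its final equality gives
$$s_{\rm new}=\frac{\omega s_{\rm old}+2\eta(a_{\rm old}-a_{\rm new})}{1+\omega}\in\Big[0,\Big(\frac\omega{1+\omega}+O(1/N)\Big)h\Big].$$
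The sixth sweep leaves $s$ unchanged. This proves (2.6) for the next cycle when $N$ is large, uniformly on $I$. It also shows that $0\le s\le h\le2\eta a$ at every step.

We now check the earlier constraints. Within a sweep, the newest constraint implies its predecessors, since $a\ge0$. For completed sweeps:

- Constraints from sweeps 4 and 6 persist, because $p$ does not decrease and $a$ does not increase.
- Constraints from sweeps 1–3 persist through sweep 4, because $s$ does not decrease until then. Afterwards they follow from $s,q_i\ge0$ and $p\ge2\eta a$.
- Constraints from sweep 5 persist during sweep 6, which fixes $s$. Afterwards they follow from $p\ge4\eta a$ and $s\le2\eta a$.

The points described are therefore the projections onto the nested cones. There are $6N^2$ steps, so the squared norm has decreased by at most $96/N$.

*Step 2: testing the weight.* Choose $\omega_1<\omega_2$ in $U$ with $J\subset(\omega_1,\omega_2)$, and let $\varphi_1,\varphi_2$ be the corresponding values of $\varphi$. For each cycle define
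$$\Lambda=-q_3+(\varphi_1+\varphi_2)q_2-\varphi_1\varphi_2q_1.$$
The next cone adds all $N$ constraints $\Lambda\le0$ at once. By (2.7), at the current point,
$$\Lambda=\varphi(h-s_0)(\varphi-\varphi_1)(\varphi_2-\varphi)+O(h/N).$$

Take $N$ large and use (2.6). If $\omega\in I\setminus U$, all these values are negative, and the point does not move.

If $\omega\in J$, all these values are at least $c_0\eta$, where $c_0>0$ depends only on $J,\omega_1,\omega_2$. The $N$ functionals involve disjoint coordinates and have norms at most $2$. The projection therefore decreases the squared norm by at least $Nc_0^2\eta^2/4=c_0^2/4$. This gives the bound on $J$, with $c=c_0^2/8$.

*Step 3: turning to the final ray.* The cone $K$ constructed so far does not restrict $a'$, and the current point has $a'=0$. Write $x=(x^\circ,a')$ and continue with the cones
$$K\cap\{a'\ge0,\ a'\cos\psi_i\ge|x^\circ|_1\sin\psi_i\},\qquad\psi_i=\frac{i\pi}{2N},\quad i=0,\dots,N.$$
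Here $|\cdot|_1$ is the Euclidean norm, corresponding to $\omega=1$. These cones decrease to $\mathbb R_+e_{a'}$.

A point of one cone enters the next after a rotation through at most $\pi/(2N)$ in the plane spanned by $(x^\circ,0)$ and $e_{a'}$. Each projection thus has length $O(1/N)$, uniformly on $I$. The total loss of squared norm in this step is $O(1/N)$.

We conclude that $\kappa^2\ge1-O(1/N)$ on $I\setminus U$. Taking $N$ large also ensures $2\eta\le\delta$. ∎

### Theorem 3

*Let $X$ be infinite dimensional and let $A:X\to Z$ be any bounded linear operator.*

*(i) If $A^*A$ is not a multiple of the identity, then for every $G_\delta$ set $G\subset(0,\infty)$ there is a convex $f:X\to\mathbb R$, with $1$-Lipschitz gradient and a minimum at zero, such that $\Gamma(f,0,A)=G$.*

*(ii) If $A^*A$ is a multiple of the identity, both $\varnothing$ and $(0,\infty)$ occur in this way.*

**Proof.** Choose $\chi_\infty$ in the essential spectrum of $A^*A$. Choose a unit vector $e_0$ and put $\chi_0=\|Ae_0\|^2$. In case (i) we can arrange $\chi_0\ne\chi_\infty$. Then
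$$\omega(r)=\frac{1+r\chi_0}{1+r\chi_\infty}$$
is a homeomorphism of $(0,\infty)$ onto an open interval, and $\Omega=\omega(G)$ is a $G_\delta$ set. In case (ii), $\omega\equiv1$, and we take $\Omega=\varnothing$ or $\Omega=(0,\infty)$. In both cases it suffices to obtain $\Gamma=\omega^{-1}(\Omega)$.

*Step 1: the tests.* Write $\Omega=\bigcap O_j$, where the $O_j\subset(0,\infty)$ are nonempty, open and decreasing. Cover each $O_j$ by countably many compact intervals $J$, contained in open intervals $U\subset O_j$ that form a point-finite family. To do so, divide each component by a two-sided increasing sequence $(t_i)$, and take $J=[t_i,t_{i+1}]$ and $U=(t_{i-1},t_{i+2})$.

List the pairs $(J,U)$ for all $j$, repeating each $\lceil1/c\rceil$ times, where $c$ is its constant from Lemma 3. The resulting sequence $(J_n,U_n,c_n)$ satisfies
$$\begin{aligned}\omega\in\Omega&\ \Longrightarrow\ \textstyle\sum_{n:\,\omega\in J_n}c_n=\infty,\\ \omega\notin\Omega&\ \Longrightarrow\ \omega\in U_n\text{ for only finitely many }n.\end{aligned}\tag{2.8}$$

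*Step 2: the cascades.* Put $\theta_0=1$. Given $\theta_{n-1}$, take cascade $n$ from Lemma 3 for $(J_n,U_n)$, with
$$I_n=[1/(n+1),\,n+1],\qquad\delta_n=2^{-n}\theta_{n-1}.$$
Denote its function by $\kappa_n$.

Choose $\theta_n\in(0,\delta_n]$ with the following stability property. Replace each cone $K$ of this cascade by $K+[-\theta_n,\theta_n]e_s$, and replace the unit weights by any weights in $[1-\theta_n,1+\theta_n]$. Then, for $\omega\in I_n$ and starting points of Euclidean norm at most $n$, the final point changes by at most $2^{-n}$. Such a choice exists by compactness, since each of the finitely many projections is jointly continuous in the point, the weights and $\theta\ge0$.

All cascades share the coordinate $s$. We identify the output coordinate of cascade $n$ with the input coordinate of cascade $n+1$, and call it $a_{n+1}$. All other coordinates are distinct.

*Step 3: the embedding.* Represent $s$ by $e_0$. Represent the other coordinates by vectors $e_1,e_2,\dots$ such that $(e_i)_{i\ge0}$ is orthonormal, $\langle Ae_i,Ae_j\rangle=0$ for $i\ne j$, and
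$$\big|\|Ae_i\|^2-\chi_\infty\big|\le\theta_n/n\quad\text{whenever cascade $n$ uses $e_i$, }i\ge1.$$
These vectors can be chosen inductively. Every neighbourhood of $\chi_\infty$ has an infinite dimensional spectral subspace, and each new vector is subject to finitely many orthogonality conditions. Let $X_0$ be the closed span of the $e_i$.

To each cone $K$ of cascade $n$, associate the set of $x\in X_0$ such that:

- the coordinates used by cascade $n$ lie in $K+[-\theta_n,\theta_n]e_s$;
- $|s|\le\theta_{n-1}$;
- all coordinates of earlier cascades, except $s$ and $a_n$, vanish.

The last set of cascade $n$ requires $|s|\le\theta_n$ and $a_{n+1}\ge0$, and requires all other coordinates used so far to vanish. It contains the first set of cascade $n+1$. We therefore obtain a decreasing sequence of closed convex sets containing zero. Let $f$ be the function of Lemma 2.

*Step 4: the chains.* Fix $r$, and put $Q=I+rA^*A$ and $\omega=\omega(r)$. By Lemma 1(ii), with $\alpha=1$ and $\beta=1/r$, and by Lemma 2, we have $r\in\Gamma(f,0,A)$ exactly when all chains in $X_Q$ are Cauchy.

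On $X_0$ the inner product of $X_Q$ is diagonal. After division by $1+r\chi_\infty$, the coordinate $s$ has weight $\omega$. For $n\ge r$, the other weights of cascade $n$ lie in $[1-\theta_n,1+\theta_n]$.

Every chain enters $X_0$ after one step. Since projections are nonexpansive, the starting points of Cauchy chains, at any fixed starting index, form a closed set. It is therefore enough to consider finitely supported starting points in $X_0$.

Such a chain is bounded, and it does not change a coordinate before that coordinate is used. For large $n$ it thus enters cascade $n$ at a point
$$s_ne_0+t_ne_{a_n},\qquad|s_n|\le\theta_{n-1}\le2^{1-n},\quad t_n\ge0.$$
On a fixed bounded part of $K+[-\theta_n,\theta_n]e_s$, we have $|s|\le C2^{-n}\theta_{n-1}$. So the extra constraint $|s|\le\theta_{n-1}$ does not affect the projections for large $n$. The choice of $\theta_n$, together with nonexpansiveness and positive homogeneity of projections onto cones, now gives
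$$t_{n+1}=\kappa_n(\omega)t_n+O(2^{-n}).\tag{2.9}$$
The constant depends only on $r$ and on a bound for the chain.

If $\omega\in\Omega$, then (2.8) and Lemma 3 show that every tail product of the $\kappa_n(\omega)$ is zero. By (2.9), $t_n\to0$. Norms in $X_Q$ do not increase along a chain, so the whole chain tends to zero. Hence $r\in\Gamma$.

If $\omega\notin\Omega$, then $\kappa_n(\omega)\ge1-2^{-n}$ for all large $n$. Start a chain at $e_{a_m}$, at the beginning of cascade $m$, with $m$ large. By (2.9), $t_n\ge\frac12$ for all $n\ge m$. The vectors $e_{a_n}$ are orthonormal, so this chain is not Cauchy. Hence $r\notin\Gamma$. ∎

Theorems 2 and 3 give the classification stated in the abstract. In separable spaces, for instance, the norm convergent ratios can be exactly the positive irrational numbers, but never exactly the positive rational numbers.

We finish with the hypotheses of [1, Theorem 3].

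**Corollary.** *Let $Z$ be infinite dimensional and let $A$ be arbitrary. There are strongly convex $f$ and $g$, with $(\partial f)^{-1}$ and $(\partial g)^{-1}$ globally Lipschitz and with $0\in S$, such that $\Gamma(f,g,A)=\varnothing$. Thus, for all admissible parameters, norm convergence of $(x^k,z^k,y^k)$ fails on a ball of starting points, even when the sub-problems are solved exactly.*

**Proof.** Apply Theorem 3(ii) to the zero operator on $Z$. By Lemma 1(ii) and Property 3, we obtain a convex function $h$ on $Z$, with $1$-Lipschitz gradient and $\nabla h(0)=0$, and a non-Cauchy sequence
$$y^{k+1}=y^k-\nabla h(y^{k+1}).$$
Let $f$ be the indicator function of $\{0\}$, and let $g=h^*$. Both functions are strongly convex. Moreover $(\partial f)^{-1}\equiv0$, $(\partial g)^{-1}=\nabla h$ and $0\in S$.

The vectors $\tilde z^k=y^k-y^{k+1}$ are square summable, and
$$(0,0,\tilde z^k)\in M(0,\tilde z^k,y^{k+1}).$$
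Interpolation of $(0,0,y^k)$ is therefore a non-Cauchy path for the weights $(\alpha,\beta,1)$, whatever $\alpha$ and $\beta$ are. Theorem 1 completes the proof. ∎
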